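# An Area Law for Range-Only Bearing Estimators on Closed Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that measures its distance to a static landmark can map the landmark by updating a single angle, the bearing. We ask how fast such an estimator can converge on a closed polygonal route in the plane, given exact measurements. We construct a closed-form estimator with gain $\gamma>0$ whose error asymptotically shrinks by the factor $\exp(-4\gamma A)$ per lap on any route of signed area $A>0$. This holds for every gain and step length, every landmark off the route, and all initial bearings but one.

We then show that a law of this kind is unavoidable for time-invariant estimators that store only the bearing and are continuously differentiable near its true value. Suppose that, on every counterclockwise triangle in general position, the true bearing is non-repelling and attracts a dense set. Then the contraction exponent of every route in general position is a weighted enclosed area. For frame-invariant estimators we determine all possible weights. If clockwise triangles must be handled as well, the weight vanishes, and an error that never becomes exactly zero cannot decay exponentially. At zero gain, our estimator converges from every initial bearing on every simple route avoiding the landmark, in either direction, with error of order $1/n$ after $n$ laps.

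## I. Introduction

Patrolling and inspection robots often repeat a closed route while ranging to radio or acoustic beacons of unknown position. Two consecutive ranges determine a beacon only up to reflection in the line of travel. A recursive estimator must resolve this ambiguity over time.

Linear adaptive estimators [2], Kalman filters with augmented state [3] and Riccati observers [4] do so with global exponential convergence under persistent excitation, and [4] gives a lower bound on the rate. Equivariant filters [5] perform well in experiments without landmark initialization. All of these store the landmark coordinates together with further states.

Marcantoni, Jayawardhana and Bunte [1] proposed to store only one angle per landmark, an approach later used in formation control [6]. Their estimator switches the sign of its correction so that each step contracts. Its analysis needs small steps, a cone condition on the velocity, and a gain interval that depends on the range. However, the switch makes the mirror image of the landmark attractive as well. Section V gives a closed route on which their hypotheses hold and the estimate follows a moving false point forever. This raises the question of what one angle can achieve on a closed route.

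In this paper, we show that the answer is governed by the enclosed area. We remove the switch from [1] and integrate the resulting equation exactly over each step. Single steps may then expand the error, but the exponent over a lap is $4\gamma A$, wherever the landmark is. Our main result is a converse. Every regular estimator that succeeds on generic counterclockwise triangles, in the sense of Section II, has a lap exponent given by a measure of the enclosed region. In the frame-invariant case, our design realizes exactly the measures that can occur. Within this class, exponential convergence requires committing to a direction of travel.

The design uses the Möbius structure of the Prytz planimeter, or bicycle, equation, established by Foote [7]. Levi and Tabachnikov [8] expressed the multiplier of that equation through the signed length of the rear track. Our equation has a rod of varying length and a measurement correction, and the area term comes from this correction. To our knowledge, neither the area law nor its converse has appeared before.

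Section II formulates the problem. Section III presents and analyzes the estimator, Section IV proves the converse, and Section V gives two examples.

## II. Preliminaries and Problem Formulation

We identify $\mathbb R^2$ with $\mathbb C$, write $a\times b=a_1b_2-a_2b_1$, and take angles modulo $2\pi$.

### A. System description and problem formulation

As in [1], an agent with sampling time $T$ and a static landmark $l^*$ are described by

$$p(k+1)=p(k)+Tu(k),\qquad y(k)=\|l^*-p(k)\|. \tag{1}$$

For a single step we write $p=p(k)$, $q=p(k+1)$, $d=q-p$, $y=y(k)$ and $y_+=y(k+1)$. Throughout, $d\ne0$ and $l^*$ is not on the segment $[p,q]$. The true bearing is $\theta^*=\arg(l^*-p)$, its estimate is $\theta$, and the error is $e=\theta^*-\theta\in(-\pi,\pi]$. An *estimator* is a time-invariant rule

$$\theta_+=f(\theta,p,q,y,y_+). \tag{2}$$

Put $v(\theta)=(\cos\theta,\sin\theta)$, $w(\theta)=(\sin\theta,-\cos\theta)$ and $\beta(\theta)=y_+^2-\|yv(\theta)-d\|^2$. The estimator of [1] is

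$$\theta_+=\theta+\frac{\langle d,w\rangle}{y}+\gamma\,\mathrm{sign}(\langle d,w\rangle)\,\beta. \tag{3}$$

A *route* $\Gamma$ is an $N$-periodic sequence of positions, viewed as an oriented closed polygon. Its winding number about $x$ is $W_\Gamma(x)$, and its signed area is $A=\int W_\Gamma\,dx$. It is *generic* for $l^*$ if no line containing an edge passes through $l^*$. The *lap map* is $G:\theta(0)\mapsto\theta(N)$. When $G$ fixes $\theta^*(0)$, the *lap exponent* is

$$\Lambda(\Gamma,l^*)=-\log|G'(\theta^*(0))|.$$

An estimator *succeeds* on $(\Gamma,l^*)$ if both of the following hold.

- **(S1)** We have $e(k)\to0$ for a dense set of initial bearings.
- **(S2)** The true bearing is non-repelling: every neighborhood of $\theta^*(0)$ contains the whole sequence $(\theta(nN))_{n\ge0}$ for some $\theta(0)\ne\theta^*(0)$.

Almost global asymptotic stability implies both conditions.

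**Closed-Route Bearing Estimation Problem:** Find estimators (2) that succeed on all simple routes, with or without a prescribed orientation, and determine which lap exponents they can have.

### B. Maps of the circle

If $(z_1,z_2)$ solves a linear system with bounded measurable matrix $X(t)$, then $z=z_1/z_2$ solves

$$\dot z=X_{12}+(X_{11}-X_{22})z-X_{21}z^2.$$

The substitution $z=\exp(i\theta)$ brings any equation $\dot\theta=a_0(t)+a_1(t)\cos\theta+a_2(t)\sin\theta$ into this form. Its flow therefore consists of Möbius maps; see [7], [8]. A Möbius map is determined by its values at two points and its derivative at one of them.

The next lemma shows that (S2) is a mild requirement.

**Lemma 2.1.** *If $G$ is continuous and $e(k)\to0$ for all but countably many initial bearings, then the estimator succeeds.*

*Proof.* Condition (S1) is clear, and $G$ fixes $\alpha=\theta^*(0)$ by continuity. Suppose that (S2) fails. Then every orbit converging to $\alpha$ reaches it exactly. Moreover, $\alpha$ is isolated in $G^{-1}(\alpha)$, so $B=G^{-1}(\alpha)\setminus\{\alpha\}$ is closed. The closed sets $\{\alpha\}$ and $G^{-n}(B)$, $n\ge0$, together with the exceptional points, partition the circle. This contradicts Sierpiński's theorem [9] that a compact connected metric space has no countable partition into two or more nonempty closed sets. ∎

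## III. Bearing Estimator Design

The distance from the landmark to $p+td$ is known from the measurements:

$$\rho(t)^2=(1-t)y^2+ty_+^2-t(1-t)\|d\|^2,\qquad 0\le t\le1.$$

A *gain profile* is a nondecreasing function $K:(0,\infty)\to[0,\infty)$. Given $K$, define

$$b=y_+^2-y^2-\|d\|^2,\qquad D=\sqrt{y^2\|d\|^2-b^2/4},$$

$$g=\frac12\int_0^1\frac{K(\rho)}{\rho^2}\,dt,\qquad \tau=\frac{\tanh(gD)}{D},$$

with $\tau=g$ if $D=0$. Since $b=-2\langle d,l^*-p\rangle$, we have $D=|d\times(l^*-p)|$. The proposed estimator is

$$\begin{cases}
\tilde\theta=\theta+2\arg\!\big(1+\tau y\langle d,w(\theta)\rangle+\tfrac i2\tau\beta(\theta)\big),\\[2pt]
\theta_+=\tilde\theta+2\arg\!\big(y+y_+-\langle d,v(\tilde\theta)\rangle+i\langle d,w(\tilde\theta)\rangle\big).
\end{cases} \tag{4}$$

The main case is the *constant gain* $g=\gamma$, which corresponds to $K(\rho)=2\gamma\rho^2$.

### A. Contraction analysis

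Within a step, let $\theta^*(t)=\arg(l^*-p-td)$.

**Proposition 3.1.** *The update (4) is the time-one map of*

$$\dot\theta=\frac{\langle d,w(\theta)\rangle+K(\rho)\big(\langle d,v(\theta)\rangle+\dot\rho\big)}{\rho}. \tag{5}$$

*The true bearing solves (5). Along every other solution, $\xi=\cot(e/2)/\rho$ satisfies the linear equation*

$$\dot\xi=K\dot\theta^*\,\xi+\frac{K\dot\rho}{\rho^2}-\frac{\dot\theta^*}{\rho}. \tag{6}$$

*Proof.* Differentiating $l^*-p-td=\rho\,v(\theta^*)$ gives

$$\dot\rho=-\langle d,v(\theta^*)\rangle,\qquad \rho\dot\theta^*=\langle d,w(\theta^*)\rangle,\qquad \rho^2\dot\theta^*=d\times(l^*-p). \tag{7}$$

Hence $\langle d,w(\theta)\rangle=\rho\dot\theta^*\cos e+\dot\rho\sin e$ and $\langle d,v(\theta)\rangle=\rho\dot\theta^*\sin e-\dot\rho\cos e$. Substitution in (5) yields

$$\dot e=\Big(\dot\theta^*-\frac{K\dot\rho}{\rho}\Big)(1-\cos e)-\Big(\frac{\dot\rho}{\rho}+K\dot\theta^*\Big)\sin e.$$

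Thus $e=0$ is a solution. Otherwise, (6) follows from $\frac{d}{dt}\cot(e/2)=-\dot e/(1-\cos e)$.

It remains to identify the time-one map $\Phi$, which is Möbius. Suppose first that $D\ne0$. The mirror image of $l^*$ in the line $pq$ produces the same function $\rho$. So, for both $l^*$ and its mirror image, $\Phi$ sends the bearing at $p$ to the bearing at $q$. Linearizing at $e=0$ and using (7), we get

$$\Phi'(\theta^*(0))=\frac{y}{y_+}\exp\big(-2g\,d\times(l^*-p)\big). \tag{8}$$

We check that (4) has the same three properties.

For the first line of (4), consider $\dot\theta=g\beta(\theta)$, where $\beta=b+2y\langle d,v\rangle$. In the variable $z=\exp(i\theta)$, it has the matrix

$$X=ig\begin{pmatrix}b/2&yd\\-y\bar d&-b/2\end{pmatrix},\qquad X^2=g^2D^2I.$$

Its time-one map is therefore

$$z\mapsto\frac{(1+i\tau b/2)z+i\tau yd}{1-i\tau b/2-i\tau y\bar dz},$$

with determinant $1-\tau^2D^2>0$. Since $d\bar z=\langle d,v\rangle-i\langle d,w\rangle$, this is the first line of (4). It fixes the true and mirror bearings, which are zeros of $\beta$. Its derivative at the true bearing is $\exp(g\beta'(\theta^*(0)))$, the exponential factor in (8).

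With $\sigma=y+y_+>\|d\|$, the second line of (4) is $z\mapsto(\sigma z-d)/(\sigma-\bar dz)$. Let $\zeta,\zeta_+$ be the unit vectors from $p,q$ to either of the two candidate landmarks. From $d=y\zeta-y_+\zeta_+$ we obtain

$$\sigma\zeta-d=y_+(\zeta+\zeta_+),\qquad \sigma-\bar d\zeta=\frac{y_+(\zeta+\zeta_+)}{\zeta_+},\qquad \sigma^2-|d|^2=yy_+|\zeta+\zeta_+|^2.$$

So the map sends $\zeta$ to $\zeta_+$, with angular derivative $(\sigma^2-|d|^2)/|\sigma-\bar d\zeta|^2=y/y_+$. Hence (4) equals $\Phi$.

The case $D=0$ follows by continuity in $l^*$. Indeed, $K$ has at most countably many jumps and $\rho$ takes each value at most twice, so $K(\rho(\cdot))$ depends continuously on the data in $L^1(0,1)$. ∎

Since $\beta=2y(\langle d,v\rangle+\dot\rho(0))$, one Euler step of (5) at constant gain is exactly (3) without the sign. For $g>0$, the correction attracts the estimate to the candidate on the left of the agent and repels it from the one on the right.

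By (6), the lap map of a route is affine in $\xi$:

$$\xi\mapsto\exp(\Lambda)\,\xi+c,\qquad \Lambda=\oint_\Gamma K(\rho)\,d\theta^*. \tag{9}$$

This $\Lambda$ is the lap exponent, because $e\sim2/(y\xi)$ as $|\xi|\to\infty$.

### B. Convergence analysis

We first treat constant gain, where the path need not be periodic. Let $A(k)=\frac12\sum_{j<k}p(j)\times p(j+1)$ be the signed area swept up to time $k$.

**Proposition 3.2 (Area law).** *Let $g=\gamma>0$. Suppose that the polygonal path is bounded, stays at positive distance from $l^*$, and satisfies $\sum_k\exp(-4\gamma A(k))<\infty$. Then, for every initial bearing with $e(0)\neq0$ except one,*

$$y(k)\,e(k)\,\exp\big(4\gamma A(k)+2\gamma\,(p(k)-p(0))\times l^*\big)$$

*has a finite nonzero limit. In particular, on any route of signed area $A>0$,*

$$e(k+N)/e(k)\to\exp(-4\gamma A).$$

*Proof.* By (7), the integral of $K\,d\theta^*$ over the first $k$ steps is

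$$\lambda(k)=2\gamma\sum_{j<k}\big(p(j+1)-p(j)\big)\times\big(l^*-p(j)\big)=4\gamma A(k)+2\gamma\,(p(k)-p(0))\times l^*.$$

By (6), $\xi(j+1)=\exp(\lambda(j+1)-\lambda(j))\,\xi(j)+c_j$. The numbers $c_j$ do not depend on the estimate. They are bounded because $\|d\|$, $\rho$ and $1/\rho$ are bounded. Since $\lambda(k)-4\gamma A(k)$ is bounded too,

$$\exp(-\lambda(k))\,\xi(k)\to\xi(0)+\sum_{j\ge0}c_j\exp(-\lambda(j+1)),$$

and the series converges absolutely. The limit vanishes for exactly one value of $\xi(0)$. For every other value, $|\xi(k)|\to\infty$ and $y(k)e(k)\xi(k)\to2$. On a route, $\lambda(k+N)=\lambda(k)+4\gamma A$, which gives the last claim. ∎

With several landmarks, one common gain thus gives all of them the same rate, whether they lie inside or outside the route. By reflection, routes with $A<0$ are handled by changing the sign of the gain.

For a general profile, let $\nu_K$ be the measure $dK(r)\,d\varphi+2\pi K(0^+)\delta_{l^*}$ in polar coordinates about $l^*$. It is the rotation-invariant measure that gives mass $2\pi K(r^+)$ to the closed disc of radius $r$.

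**Proposition 3.3.** *For every gain profile and every route avoiding $l^*$,*

$$\Lambda=\int W_\Gamma\,d\nu_K. \tag{10}$$

*If $\Gamma$ is simple and counterclockwise, then (4) succeeds. More precisely:*

1. *If $\Lambda>0$, the error tends to zero exponentially from all initial bearings but one.*
2. *If $\Lambda=0$, it tends to zero from every initial bearing, and $n\,e(nN)$ has a finite nonzero limit unless $e(0)=0$.*

*For $K=0$, success and statement 2 hold on simple routes of both orientations.*

*Proof.* Almost every ray from $l^*$ meets $\Gamma$ transversally, at radii $r_j$ where $K$ is continuous. Let $s_j=\pm1$ be the signs of these crossings. On the ray, $W_\Gamma(r)=\sum_{r_j>r}s_j$, so

$$\sum_js_jK(r_j)=K(0^+)W_\Gamma(l^*)+\int_{(0,\infty)} W_\Gamma(r)\,dK(r).$$

Integrating over the direction of the ray proves (10).

Now let $\Gamma$ be simple and counterclockwise, with interior $\Omega$. Then $\Lambda=\nu_K(\Omega)\ge0$. If $\Lambda>0$, all orbits of (9) except its fixed point tend to infinity geometrically. This proves statement 1 and success.

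Suppose $\Lambda=0$. We show that $c\ne0$ in (9). The distances from $l^*$ to points of $\Omega$ fill an interval with endpoints $r_-<r_+$. Each circle about $l^*$ with radius in $(r_-,r_+)$ contains an arc in $\Omega$. Since $\nu_K(\Omega)=0$, the profile equals a constant $\kappa$ on $(r_-,r_+)$, and hence at all but finitely many points of $\Gamma$.

If $l^*\in\Omega$, then $\kappa=K(0^+)=0$. Stokes' theorem on the exterior of $\Gamma$ gives

$$c=-\oint_\Gamma\frac{d\theta^*}{\rho}=-\int_{\mathbb R^2\setminus\Omega}\rho^{-3}\,dx<0.$$

If $l^*\notin\Omega$, choose a continuous branch of $\theta^*$ on $\overline\Omega$. An integrating factor in (6) and Stokes' theorem give

$$c\exp(-\kappa\theta^*(0))=\oint_\Gamma\exp(-\kappa\theta^*)\Big(\frac{\kappa\,d\rho}{\rho^2}-\frac{d\theta^*}{\rho}\Big)=(1+\kappa^2)\int_\Omega\frac{\exp(-\kappa\theta^*)}{\rho^3}\,dx>0.$$

In both cases $\xi(nN)=\xi(0)+nc$, so $n\,e(nN)\to2/(c\,y(0))$. The errors within each lap tend to zero by continuity. Taking $\xi(0)$ large with the sign of $c$ verifies (S2). Finally, for $K=0$, reversing the route only changes the sign of $c$. ∎

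For $K=0$, the number $-c$ is the normalizing sum of mean value coordinates. Its nonvanishing on simple polygons is due to Hormann and Floater [10].

## IV. Necessity of the Area Law

We now consider arbitrary estimators (2), subject to the following condition.

**Assumption 4.1 (Regularity).** Whenever $p,q,l$ are not collinear, $f$ and $\partial f/\partial\theta$ are continuous near the point $(\arg(l-p),p,q,\|l-p\|,\|l-q\|)$.

Nothing is assumed elsewhere, so switching rules are allowed. The estimator (4) is regular for every profile, by the continuity noted in the proof of Proposition 3.1.

### A. Representation of the lap exponent

We begin with a geometric lemma. Its smooth case uses Cauchy's classical triangle argument from continuum mechanics. In the lemma, "generic" refers to the origin.

**Lemma 4.1.** *Let $E(p,q)=-E(q,p)$ be continuous on $\{p\times q\ne0\}$. For a generic route $\Gamma$, let $S(\Gamma)$ be the sum of $E$ over its edges. Suppose that $S\ge0$ on generic counterclockwise triangles. Then there is a unique locally finite Borel measure $\nu\ge0$, vanishing on lines that miss the origin, such that $S(\Gamma)=\int W_\Gamma\,d\nu$ for all generic routes.*

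*Proof.* Assume first that $E$ is smooth. A collinear triple on a line missing the origin is a limit of triangles of both orientations. Hence $E$ is additive along such lines. For $x\times u\ne0$, put

$$\omega_x(u)=\lim_{t\to0}\frac{E(x,x+tu)}t=\frac{d}{dt}\Big|_{t=0}E(x-u,x+tu).$$

This function is smooth, and $\omega_x(su)=s\,\omega_x(u)$ for real $s\ne0$. By additivity,

$$E(p,q)=\int_0^1\omega_{p+t(q-p)}(q-p)\,dt.$$

Let $u,u'$ be independent, with none of $u,u',u+u'$ parallel to $x$. As $t\downarrow0$,

$$t^{-1}S(x,\,x+tu,\,x+tu+tu')\to\omega_x(u)+\omega_x(u')-\omega_x(u+u').$$

Exchanging $u$ and $u'$ reverses the orientation and preserves the limit, so the limit is zero. Thus $\omega$ extends to a smooth one-form on the punctured plane.

By Stokes' theorem on small triangles, $d\omega$ has a density $h\ge0$. The integral of $\omega$ over the circle $\|x\|=r$ is therefore nondecreasing in $r$. It is nonnegative, because it dominates $S$ on a smaller equilateral triangle centered at the origin. Let $a\ge0$ be its limit as $r\to0$. Then $\nu=h\,dx+a\delta_0$ is locally finite, and $S(\Delta)=\nu(\Delta)$ for every generic counterclockwise triangle $\Delta$.

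For continuous $E$, set

$$E_n(p,q)=\int E(Mp,Mq)\,\chi_n(M)\,dM.$$

Here $\chi_n$ are smooth probability densities on the $2\times2$ matrices of positive determinant, with compact supports shrinking to the identity. The substitution $M\mapsto M[p\ \ q]$ shows that $E_n$ is smooth. These matrices preserve orientation and genericity, so $E_n$ satisfies the hypotheses. Also $E_n\to E$ pointwise.

The corresponding measures $\nu_n$ have bounded mass on each generic triangle, hence on each compact set. A subsequence converges vaguely to a measure $\nu$, and

$$\nu(\operatorname{int}\Delta)\le S(\Delta)\le\nu(\overline\Delta).$$

Apply the right inequality to slightly smaller triangles and the left one to slightly larger triangles. Continuity of $S$ gives $S(\Delta)\le\nu(\operatorname{int}\Delta)$ and $\nu(\overline\Delta)\le S(\Delta)$. So all three numbers agree. In particular, $\nu$ vanishes on the edges of generic triangles, and hence on lines missing the origin.

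For a generic route, join its vertices to one point in general position. Both $S$ and the winding number add over the resulting oriented triangles, which proves the formula. Uniqueness holds because the formula fixes the mass of every generic rectangle. ∎

**Theorem 4.2.** *Let $f$ be a regular estimator that succeeds for every landmark on every generic counterclockwise triangle. Then for each landmark $l$ there is a unique locally finite measure $\nu_l\ge0$, vanishing on lines that miss $l$, such that on every route generic for $l$ the true bearing is a trajectory of (2) and*

$$\Lambda(\Gamma,l)=\int W_\Gamma\,d\nu_l.$$

*Proof.* Fix $l$. Any step $(p,q)$ not collinear with $l$ is the first edge of a generic counterclockwise triangle. By (S1) and continuity, $f$ sends the true bearing at $p$ to the true bearing at $q$. Let $m(p,q)$ be the value of $|\partial f/\partial\theta|$ there. It is continuous in $(p,q)$.

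A fixed point with $|G'|>1$ violates (S2). Therefore

$$m(p_1,p_2)\,m(p_2,p_3)\,m(p_3,p_1)\le1 \tag{11}$$

on generic counterclockwise triangles.

Let $p_1,p_2,p_3$ now be distinct points on a line $L$ missing $l$. We claim that equality holds in (11). Let $l'$ be the mirror image of $l$ in $L$. Choose $p_3^\varepsilon\to p_3$ so that the triangles $\Delta_\varepsilon=(p_1,p_2,p_3^\varepsilon)$ are counterclockwise. For small $\varepsilon$, they are generic for both $l$ and $l'$. By continuity, (11) holds for the collinear triple.

Suppose that the inequality is strict. Then $\arg(l-p_1)$ is an attracting fixed point of the lap map $G_0$ of the collinear route. Choose a closed arc $I$ around it with $G_0(I)\subset\operatorname{int}I$ and $\arg(l'-p_1)\notin I$. Take $I$ so small that the three steps starting from $I$ remain in the neighborhoods of Assumption 4.1.

Now run the estimator on $\Delta_\varepsilon$ with the landmark at $l'$. As $\varepsilon\to0$, the positions and ranges converge to those that define $G_0$. The lap maps thus converge to $G_0$ uniformly on $I$, and they send $I$ into itself for small $\varepsilon$. No estimate starting in $I$ converges to the bearing of $l'$. This contradicts (S1) and proves the claim.

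It follows that $m>0$, so $E=-\log m$ is continuous. The symmetric function $F(p,q)=E(p,q)+E(q,p)$ sums to zero over the three pairs in any triple on $L$. Given $p,q\in L$, choose three further points $a_1,a_2,a_3\in L$. Adding the relations for the triples $\{p,a_i,a_j\}$ and subtracting the one for $\{a_1,a_2,a_3\}$ gives $\sum_iF(p,a_i)=0$. The same holds for $q$. Adding the relations for the triples $\{p,q,a_i\}$ now gives $3F(p,q)=0$.

Thus $E$ is antisymmetric. By the chain rule, $\Lambda$ is the sum of $E$ over the edges of the route. In view of (11), Lemma 4.1 applies with origin $l$. ∎

### B. Attainable rates

An estimator is *frame-invariant* if it commutes with translations and rotations of the coordinate frame.

**Proposition 4.3.** *Among regular frame-invariant estimators that succeed on all generic counterclockwise triangles, the possible lap exponents on generic routes are exactly*

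$$\Lambda(\Gamma,l^*)=\oint_\Gamma K(\rho)\,d\theta^*,\qquad K\text{ a gain profile}.$$

*The exponent is independent of the landmark if and only if $\Lambda=4\gamma A$ for some constant $\gamma\ge0$.*

*Proof.* Every profile is attained by (4), which is regular and frame-invariant and succeeds by Proposition 3.3.

Conversely, by uniqueness in Theorem 4.2, each orientation-preserving rigid motion $R$ carries $\nu_l$ to $\nu_{R(l)}$. So $\nu_l$ is the translate of a rotation-invariant measure $\nu_0$. The function $K(r)=\nu_0(\{\|x\|\le r\})/2\pi$ is a gain profile with $\nu_{l^*}=\nu_K$, and (9)–(10) give the formula.

If the exponent is independent of the landmark, then $\nu_l$ and $\nu_0$ agree on rectangles generic for both points, and so coincide. Hence $\nu_0$ is translation-invariant, that is, a multiple of Lebesgue measure. The reverse implication is immediate. ∎

**Proposition 4.4.** *Let $f$ be a regular estimator, not necessarily frame-invariant, that succeeds for every landmark on all generic triangles of both orientations. Then $\Lambda=0$ on every generic route. On such a route, any error that tends to zero without reaching it satisfies*

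$$|e((n+1)N)|\,/\,|e(nN)|\to1.$$

*If $f$ is also $C^2$ in $\theta$ near the true bearings, then $\liminf_n n\,|e(nN)|>0$ for these errors.*

*Proof.* On a clockwise triangle $\Delta$, Theorem 4.2 and (S2) give $-\nu_l(\Delta)=\Lambda\ge0$. Hence $\nu_l=0$, and $|G'(\theta^*(0))|=1$ on every generic route. This gives the limit of the ratios.

In the $C^2$ case, $\epsilon_n=|e(nN)|$ eventually satisfies $\epsilon_{n+1}\ge\epsilon_n-C\epsilon_n^2$ for some constant $C$. Then $1/\epsilon_{n+1}\le1/\epsilon_n+2C$ for large $n$, which proves the last claim. ∎

By Proposition 3.3, the order $1/n$ is attained by (4) with $K=0$. So, when the orientation is not prescribed, the optimal order in this sense is reached with no correction term at all.

## V. Numerical Examples

Both examples are evaluated in closed form. The landmark is at the origin, and the route is the regular polygon $p(k)=\exp(ik\delta)$ with $\delta=2\pi/N$.

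**A stable false estimate for (3).** The step length is $s=2\sin(\delta/2)$. Let $\psi=\theta-\arg d$, whose true value is $\pi/2-\delta/2$. Then (3) becomes

$$\psi_+=\psi-\delta+s\sin\psi+\gamma\,\mathrm{sign}(\sin\psi)\,(2s\cos\psi-s^2).$$

For $\gamma=(\delta/s+\sqrt3/2)/(1+s)$, the angle $\psi=-2\pi/3$ is a fixed point with derivative $1-s/2-\sqrt3\gamma s$. It is therefore attracting for all large $N$.

Near this point, the cone condition $|\langle d,w\rangle|\ge0.8\|d\|$ of [1] holds. The corresponding gain bounds $0.625<\gamma<(2-s)/(2s)$ also hold for large $N$, and the steps are arbitrarily small. For $N=100$ we have $\gamma\approx1.756$, the derivative is about $0.778$, and the error settles at $-151.8^\circ$.

The convergence claim for curved trajectories in Section III-B of the arXiv version of [1] therefore fails as stated. Its proof excludes a second static landmark position, whereas this false estimate moves with the agent. On the same route and with the same gain, (4) converges from all initial bearings but one, with $\Lambda=4\gamma A\approx22.05$.

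**Four samples per lap.** Let $N=4$, so that $A=2$ and $\xi=\cot(e/2)$ at the vertices. The mirror image of the landmark in an edge has $\xi=1$ at the start of that edge and $\xi=-1$ at its end. Each step of (4) at constant gain has slope $\exp(2\gamma)$ in $\xi$, so

$$\xi(k+1)=\exp(2\gamma)\,(\xi(k)-1)-1.$$

For $\gamma>0$, the only exceptional initial value is $\xi(0)=\coth\gamma$, and the asymptotic factor per lap is $\exp(-8\gamma)$. For $\gamma=0$ we get $\xi(k)=\xi(0)-2k$, so every nonzero error satisfies $e(k)\sim-1/k$.

## VI. Conclusion

We have constructed a bearing estimator whose lap exponent is four times the gain times the signed area of the route. We have also shown that every regular estimator that succeeds on generic counterclockwise triangles obeys a weighted version of this law, and we have identified all frame-invariant weights.

The analysis assumes exact measurements. The term $2\gamma(p(k)-p(0))\times l^*$ in Proposition 3.2 allows large excursions within a lap for high gains or distant landmarks, so the best profile under noise remains to be found. The converse relies on thin triangles. It does not cover estimators with additional memory, time-varying rules, or designs intended only for routes of bounded curvature.
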